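\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Un}{\mathbb{U}_n}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\var}{\mathrm{var}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{A short proof for doubly robust estimation of\\ continuous treatment effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kennedy, Ma, McHugh and Small estimate a dose-response curve by local linear regression of an estimated pseudo-outcome on treatment. Their main result is that, without sample splitting, the error is that of ordinary kernel regression plus a product of two nuisance errors, and is asymptotically normal when the product is small. We give a short proof under the original entropy condition. The pseudo-outcome is an average of one elementary function of two observations. Exchanging the two covariate vectors proves double robustness, and grouping the observations into disjoint pairs reduces the reuse of data to a single application of Dudley's inequality.
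\end{abstract}

\section{Introduction}

When a treatment is a dose, its causal effect is a curve, and in observational studies this curve must be adjusted for confounding. Kennedy, Ma, McHugh and Small (2017), henceforth KMMS, proposed fitting a treatment density and an outcome regression, combining them into a pseudo-outcome, and smoothing the result against the dose. Their Theorems 2 and 3 give the convergence rate and limiting distribution of this estimator, allowing either fit to be inconsistent. A proof has to deal with two kinds of dependence: (1) the nuisance functions are fitted on the observations being smoothed, and (2) each pseudo-outcome contains averages over the covariates of the whole sample.

The original proof treats these averages as two further nuisance functions. It uses their uniform convergence, entropy preservation theorems for a class built from all four functions, and two stochastic equicontinuity lemmas, each derived from a theorem on triangular arrays of processes (van der Vaart and Wellner, 1996, Theorem 2.11.1). It then quotes limit theorems for local linear regression. Takatsu and Westling (2025), who go further and obtain debiased intervals and bands, work with six remainder terms and use the same triangular array theorem.

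The work closest to ours regards the averages as double sums over the sample. Westling et al.\ (2020) do so for a monotone estimator, Doss et al.\ (2024) for a test of no effect, and Cheng and Chen (2026) for a two-sample local linear estimator. These analyses call on the theory of U-processes. In particular, the bound of Nolan and Pollard (1987) used by Westling et al.\ integrates the entropy rather than its square root, and so asks more than KMMS do; Cheng and Chen also assume this stronger condition. Shorter arguments are available with sample splitting. Bonvini and Kennedy (2022), building on Kennedy (2023), remove both kinds of dependence by using three independent samples, but this changes the estimator.

In this paper we analyze the original estimator and handle both kinds of dependence at once. We write the entire weighted sum of pseudo-outcomes as one double sum, and express its off-diagonal part as an average of sums over independent pairs. The second step is due to Hoeffding (1963), and its use for suprema is familiar from ranking problems (Cl\'emen\c{c}on et al., 2008). Our contribution is to see that this elementary device, applied to the whole pseudo-outcome, is all that the theorem needs. The only empirical process results we quote are symmetrization and Dudley's inequality for a fixed subset of Euclidean space.

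\section{Background}

\subsection{Data and notation}

The data $\bZ_1,\dots,\bZ_n$ are independent copies of $\bZ=(\bL,A,Y)\sim P$, with covariates $\bL\in\mathcal L$, a real treatment $A\in\mathcal A$ and a real outcome $Y$. We write $\bZ'=(\bL',A',Y')$ for an independent copy of $\bZ$, and $\Pn$ for the sample average. Let $\pi(t\mid\bl)$ be the density of $A$ given $\bL=\bl$, and put
\[
\mu(\bl,t)=\E(Y\mid \bL=\bl,A=t),\qquad \varpi(t)=\E\{\pi(t\mid\bL)\}.
\]
Distributions given $A=t$ are defined by Bayes' formula. For a function $f$ on $\mathcal L\times\mathcal A$, let $\|f\|_\infty=\sup|f|$ and $\|f\|_t^2=\int f(\bl,t)^2\,dP(\bl)$.

A class $\mathcal G$ with envelope $G=\sup_{g\in\mathcal G}|g|$ has a finite uniform entropy integral if
\[
\int_0^\infty \sup_Q\sqrt{\log \mathcal N\{x\|G\|_{L_2(Q)},\mathcal G,L_2(Q)\}}\,dx<\infty,
\]
where $\mathcal N$ is the covering number and $Q$ ranges over probability measures. Suprema over classes are taken to be measurable, as the theorem invoked by KMMS also requires.

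\subsection{Identification}

Let $Y^t$ be the potential outcome at dose $t$. The usual identifying assumptions at this dose are the following.
\begin{assumption}
Consistency: $Y=Y^t$ on the event $A=t$.
\end{assumption}
\begin{assumption}
Positivity: $\inf_{\bl}\pi(t\mid\bl)>0$.
\end{assumption}
\begin{assumption}
Ignorability: $\E(Y^t\mid\bL,A)$ does not depend on $A$.
\end{assumption}
\noindent They make $\E(Y^t)$ equal to
\[
\theta(t)=\E\{\mu(\bL,t)\}.
\]
Our results concern $\theta$ as defined by this formula, so Assumptions 1 and 3 matter only for interpretation.

\section{Main results}

We first introduce the function of two observations on which every proof rests. We then describe the estimator and the argument, and state the theorems with the numbering of KMMS. Complete proofs are in the Appendix.

\subsection{Setup and doubly robust mapping}

For a candidate value $\eta=(p,q)$ of $(\pi,\mu)$, with $p$ nowhere zero, define
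\begin{equation}\label{eq:H}
H_\eta(\bZ,\bZ')=\{Y-q(\bL,A)\}\frac{p(A\mid\bL')}{p(A\mid\bL)}+q(\bL',A).
\end{equation}
Given estimators $\hat\eta=(\hat\pi,\hat\mu)$, the population and estimated pseudo-outcomes of KMMS are exactly
\begin{equation}\label{eq:xi}
\xi(\bZ;\eta)=\E\{H_\eta(\bZ,\bZ')\mid\bZ\},\qquad
\hat\xi(\bZ_i)=\frac1n\sum_{j=1}^n H_{\hat\eta}(\bZ_i,\bZ_j).
\end{equation}
The advantage of $H_\eta$ is that it contains no integral. It depends on $\eta$ only through its values at the two points $(\bL,A)$ and $(\bL',A)$.

Exchanging $\bL$ and $\bL'$ shows that $\E\{\xi(\bZ;\eta)\mid A=t\}=\theta(t)$ when $p=\pi$ or $q=\mu$, and bounds the discrepancy otherwise (Appendix, Section B). The same identity gives the influence function from which KMMS derived their method.

\begin{theorem}
Let $\pi>0$, and suppose that $\psi=\E\{\mu(\bL',A)\}$ exists and is finite. If
\[
\phi(\bZ)=\xi(\bZ;\pi,\mu)+\int\mu(\bL,t)\varpi(t)\,dt-2\psi
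\]
is square integrable, then it is the nonparametric efficient influence function of $\psi$.
\end{theorem}

The proof is in the Appendix (Section C). This result is a by-product and is not used for the main theorems.

\subsection{Proposed approach}

Fix a dose $a$, a kernel $K$ and a bandwidth $h=h_n$. Put $U=(A-a)/h$ and $\bg=(1,U)^\T$. The estimator $\hat\theta_h(a)$ is the first coordinate of
\[
\hat\beta=\arg\min_{\beta\in\R^2}\Pn\{K(U)(\hat\xi-\bg^\T\beta)^2\}.
\]
Let $\bar\eta=(\bar\pi,\bar\mu)$ be the limit of $\hat\eta$, and write $\bar\xi=\xi(\bZ;\bar\eta)$. The task is to replace $\hat\xi$ by $\bar\xi$ in a kernel-weighted average, since only sums of independent variables then remain.

By \eqref{eq:xi}, such an average is a double sum of weighted values of $H_{\hat\eta}$. We bound the fluctuation of the corresponding sum of $H_\eta-H_{\bar\eta}$ uniformly over $\eta$ within distance $\delta$ of $\bar\eta$. By the triangle inequality, its expected supremum over all distinct pairs is no larger than over $\lfloor n/2\rfloor$ disjoint pairs. Disjoint pairs are independent, and Dudley's inequality gives a bound of order $J(2\delta)/\sqrt{nh}$, where $J$ is an entropy integral. Since $J(2\delta)\to0$ as $\delta\to0$, nothing sharper is needed. The pairing occurs only in the proof, and $\hat\eta$ may depend on all the data.

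\subsection{Consistency of kernel estimator}

We use one of two moment conditions, for some neighborhood $I$ of $a$:
\begin{gather}
\sup_{t\in I}\E(Y^2\mid A=t)<\infty, \tag{M1}\\
\lim_{c\to\infty}\sup_{t\in I}\E\{Y^2\,1(|Y|>c)\mid A=t\}=0. \tag{M2}
\end{gather}
The second implies the first, and both hold for bounded outcomes.

\begin{theorem}
Let $a$ be interior to $\mathcal A$, with positivity at $a$ and (M1). Suppose that $\|\hat\pi-\bar\pi\|_\infty+\|\hat\mu-\bar\mu\|_\infty=o_p(1)$ for nonrandom $\bar\pi,\bar\mu$, and that:
\begin{enumerate}
\item[(a)] at least one of $\bar\pi=\pi$ and $\bar\mu=\mu$ holds;
\item[(b)] $h\to0$ and $nh\to\infty$;
\item[(c)] $K$ is a symmetric continuous probability density supported on $[-1,1]$;
\item[(d)] near $a$, the curve $\theta$ has two continuous derivatives, and $\varpi(t)$ and the density of $\bar\xi$ given $A=t$ are continuous in $t$;
\item[(e)] $\hat\pi,\bar\pi\in\F_\pi$ and $\hat\mu,\bar\mu\in\F_\mu$, where both classes are uniformly bounded with finite uniform entropy integrals, and $1/\hat\pi$ and $1/\bar\pi$ are uniformly bounded.
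\end{enumerate}
If $\sup_{|t-a|\le h}\|\hat\pi-\pi\|_t=O_p(r_n)$ and $\sup_{|t-a|\le h}\|\hat\mu-\mu\|_t=O_p(s_n)$, then
\[
|\hat\theta_h(a)-\theta(a)|=O_p\Big(\frac1{\sqrt{nh}}+h^2+r_ns_n\Big).
\]
\end{theorem}

The proof is in the Appendix (Sections D and E). Conditions (a) and (c)--(e) are those of KMMS, and (b) is weaker than their requirement $nh^3\to\infty$. Their statement lists no moment condition, but their proof takes the pseudo-outcomes to be uniformly bounded, which amounts to bounded $Y$. Conditions (M1) and (M2) relax this tacit assumption. Some such condition is necessary: Section G of the Appendix shows that Theorems 2 and 3 are both false without one.

\subsection{Asymptotic normality of kernel estimator}

When the product of nuisance errors is negligible, the same argument gives the limiting distribution.

\begin{theorem}
In the setting of Theorem 2, suppose that (M2) holds and that
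\begin{enumerate}
\item[(f)] $r_ns_n=o_p(1/\sqrt{nh})$.
\end{enumerate}
Then, for a nonrandom $b_h(a)=\frac12h^2\theta''(a)\int u^2K(u)\,du+o(h^2)$,
\[
\sqrt{nh}\,\{\hat\theta_h(a)-\theta(a)-b_h(a)\}\ \xrightarrow{d}\
N\Big(0,\ \frac{\sigma^2(a)\int K(u)^2\,du}{\varpi(a)}\Big).
\]
With $\tau^2(\bl,a)=\var(Y\mid\bL=\bl,A=a)$, $\bar\varpi(a)=\E\{\bar\pi(a\mid\bL)\}$ and $\bar m(a)=\E\{\bar\mu(\bL,a)\}$, the variance factor is
\begin{equation}\label{eq:var}
\sigma^2(a)=\E\Big(\big[\tau^2(\bL,a)+\{\mu(\bL,a)-\bar\mu(\bL,a)\}^2\big]
\frac{\bar\varpi(a)^2}{\bar\pi(a\mid\bL)^2}\frac{\pi(a\mid\bL)}{\varpi(a)}\Big)
-\{\theta(a)-\bar m(a)\}^2 .
\end{equation}
\end{theorem}

The proof is in the Appendix (Section F). We subtract the bias, as KMMS do in their appendix; the plus sign in their theorem statement is a misprint. No bound on $nh^5$ is needed.

\section{Discussion}

Working with $H_\eta$ removes most steps of the earlier arguments. The marginal functions $\Pn\{\hat\pi(t\mid\bL)\}$ and $\Pn\{\hat\mu(\bL,t)\}$ never appear, so neither their entropy nor their uniform convergence is needed. This also avoids a delicate point in the original proof: when (e) is read as a condition on functions of $(\bl,t)$, that uniform convergence can fail (Appendix, Section G). One Lipschitz inequality replaces the entropy preservation theorems, and one maximal inequality replaces the two equicontinuity lemmas. No maximal inequality for degenerate U-processes is used, which is why the square root entropy condition suffices.

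Like the theorems of KMMS, our results concern a single dose. We do not address the uniform inference studied by Takatsu and Westling (2025).

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bonvini, M. and Kennedy, E. H. (2022) Fast convergence rates for dose-response estimation. arXiv:2207.11825.

Cheng, J. J. and Chen, G. (2026) Causal generalization of continuous treatment effects under covariate shift. arXiv:2608.19383.

Cl\'emen\c{c}on, S., Lugosi, G. and Vayatis, N. (2008) Ranking and empirical minimization of U-statistics. \emph{Ann. Statist.}, 36, 844--874.

Doss, C. R., Weng, G., Wang, L., Moscovice, I. and Chantarat, T. (2024) A nonparametric doubly robust test for a continuous treatment effect. \emph{Ann. Statist.}, 52. arXiv:2202.03369.

Fan, J. and Gijbels, I. (1996) \emph{Local Polynomial Modelling and Its Applications}. London: Chapman and Hall.

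Hoeffding, W. (1963) Probability inequalities for sums of bounded random variables. \emph{J. Am. Statist. Ass.}, 58, 13--30.

Kennedy, E. H. (2023) Towards optimal doubly robust estimation of heterogeneous causal effects. \emph{Electron. J. Statist.}, 17. arXiv:2004.14497.

Kennedy, E. H., Ma, Z., McHugh, M. D. and Small, D. S. (2017) Nonparametric methods for doubly robust estimation of continuous treatment effects. \emph{J. R. Statist. Soc.} B, 79, 1229--1245. We refer to the version at arXiv:1507.00747.

Nolan, D. and Pollard, D. (1987) U-processes: rates of convergence. \emph{Ann. Statist.}, 15, 780--799.

Takatsu, K. and Westling, T. (2025) Debiased inference for a covariate-adjusted regression function. \emph{J. R. Statist. Soc.} B, 87. arXiv:2210.06448.

van der Vaart, A. W. and Wellner, J. A. (1996) \emph{Weak Convergence and Empirical Processes}. New York: Springer.

Westling, T., Gilbert, P. and Carone, M. (2020) Causal isotonic regression. \emph{J. R. Statist. Soc.} B, 82. arXiv:1810.03269.

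\endgroup

\appendix
\section*{Appendix}

\section{Guide to notation and quoted results}

For a function $f$ of two observations, write
\[
\Un f=\frac1{n(n-1)}\sum_{i\ne j}f(\bZ_i,\bZ_j),\qquad
P^2f=\iint f(\mathbf z,\mathbf z')\,dP(\mathbf z)\,dP(\mathbf z').
\]
The letter $C$ denotes constants that may change from line to line but do not depend on $n$, $\eta$ or $\delta$. The packing number $\mathcal M(x,\cdot)$ is the largest number of points of a set whose mutual distances all exceed $x$.

Let $B$ be a common bound in condition (e), and let $\F=\{(p,q)\in\F_\pi\times\F_\mu:|1/p|\le B\}$. Its members are $\R^2$-valued functions, and $|\cdot|$ is the Euclidean norm. Define
\[
J(\delta)=\int_0^\delta\sup_Q\sqrt{\log\mathcal M\{x,\F,L_2(Q)\}}\,dx .
\]
A product of two balls of radius $x$ has diameter less than $3x$, so $\mathcal M(3x,\F)\le\mathcal N(x,\F_\pi)\,\mathcal N(x,\F_\mu)$ in every $L_2(Q)$. As the envelopes are at most $B$, condition (e) makes $J$ finite. Hence $J(\delta)\to0$ as $\delta\to0$.

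We quote two inequalities, in which $\zeta_1,\dots,\zeta_N$ are independent uniform signs, independent of everything else.

\medskip\noindent
\emph{Symmetrization} (van der Vaart and Wellner, 1996, Lemma 2.3.1). For independent and identically distributed $X_1,\dots,X_N$ and a class $\mathcal G$ with integrable envelope,
\[
\E\sup_{g\in\mathcal G}\Big|\sum_{i=1}^N\{g(X_i)-\E g(X_i)\}\Big|
\le2\,\E\sup_{g\in\mathcal G}\Big|\sum_{i=1}^N\zeta_ig(X_i)\Big|.
\]
\emph{Dudley's inequality} (ibid., Lemma 2.2.7 and Corollary 2.2.8). There is a universal constant $C_0$ such that, for every bounded subset $T$ of Euclidean $\R^N$ containing $0$,
\[
\E\sup_{v\in T}\Big|\sum_{i=1}^N\zeta_iv_i\Big|\le C_0\int_0^\infty\sqrt{\log\mathcal M(x,T)}\,dx .
\]

\section{Double robustness of mapping}

\begin{lemma}
Fix $\eta=(p,q)$ and $t$ with $\varpi(t)>0$, and suppose that $\mu(\bL',t)$ and the two summands of \eqref{eq:H} are integrable given $A=t$. Put $d(\bl)=\mu(\bl,t)-q(\bl,t)$ and $\rho(\bl)=\pi(t\mid\bl)/p(t\mid\bl)-1$. Then
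\begin{equation}\label{eq:dr}
\varpi(t)\{\E(H_\eta\mid A=t)-\theta(t)\}=\E\big[d(\bL)\,p(t\mid\bL')\{\rho(\bL)-\rho(\bL')\}\big].
\end{equation}
This is zero if $p=\pi$ or $q=\mu$. For $\eta\in\F$, its absolute value is at most $2B^2\|p-\pi\|_t\|q-\mu\|_t$.
\end{lemma}

\begin{proof}
Conditioning on $A=t$ reweights the law of $(\bL,\bL')$ by $\pi(t\mid\bL)/\varpi(t)$, and $\theta(t)=\E\{\mu(\bL',t)\}$. The left side of \eqref{eq:dr} is therefore
\[
\E\Big\{\pi(t\mid\bL)\,d(\bL)\frac{p(t\mid\bL')}{p(t\mid\bL)}\Big\}-\E\{\pi(t\mid\bL)\,d(\bL')\}.
\]
Exchanging $\bL$ and $\bL'$ in the second expectation gives \eqref{eq:dr}. The bound follows from the Cauchy--Schwarz inequality, since $|p|\le B$ and $|\rho|\le B|p-\pi|$.
\end{proof}

\section{Proof of Theorem 1}

Write $H$ and $\xi$ for the functions at $\eta=(\pi,\mu)$. Along the submodel $dP_\epsilon=(1+\epsilon v)\,dP$, with $v$ bounded and centered,
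\[
\frac{\pi_\epsilon}{\pi}=\frac{1+\epsilon\E(v\mid\bL,A)}{1+\epsilon\E(v\mid\bL)},\qquad
\mu_\epsilon-\mu=\frac{\epsilon\,\E\{(Y-\mu)v\mid\bL,A\}}{1+\epsilon\E(v\mid\bL,A)}.
\]
Apply \eqref{eq:dr} under $P_\epsilon$ to the candidate $(\pi,\mu)$, and integrate over $t$. For small $\epsilon$ this gives
\[
|P_\epsilon^2H-\psi(P_\epsilon)|\le C\epsilon^2\int\varpi(t)\,\E\{\E(|Y-\mu|\mid\bL,A=t)\}\,dt
=C\epsilon^2\,\E|\xi-\theta(A)|.
\]
The last expectation is finite because $\xi-\theta(A)=\phi-\E(\phi\mid\bL,A)$. Thus $\psi(P_\epsilon)$ has the same derivative at zero as $P_\epsilon^2H$, namely $\E[H\{v(\bZ)+v(\bZ')\}]$. Since $\E(H\mid\bZ)=\xi$ and $\E(H\mid\bZ')=\int\mu(\bL',t)\varpi(t)\,dt$, the derivative is $\E(\phi v)$, and $\E\phi=0$. Bounded centered functions are dense among centered square integrable functions, so $\phi$ is the efficient influence function. \qed

\section{Replacement lemma}

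\begin{lemma}
Under the conditions of Theorem 2, let $k=k_n$ be nonrandom functions with $|k(t)|\le Ch^{-1}1(|t-a|\le h)$. Then
\[
\Pn\{k(A)(\hat\xi-\bar\xi)\}=O_p(r_ns_n)+o_p(1/\sqrt{nh}).
\]
\end{lemma}

\begin{proof}
In a function of two observations, $k$ and $\bar\xi$ are evaluated at the first. Let $W=|k(A)|(1+|Y|)$. By (M1) and the continuity of $\varpi$, we have $\E W=O(1)$ and $\E W^2=O(1/h)$. Since $p$, $1/p$ and $q$ are bounded on $\F$, formula \eqref{eq:H} shows that for $\eta,\tilde\eta\in\F$ we have $|kH_\eta|\le CW$ and
\begin{equation}\label{eq:lip}
|kH_\eta-kH_{\tilde\eta}|^2\le CW^2\big\{|\eta-\tilde\eta|^2(\bL,A)+|\eta-\tilde\eta|^2(\bL',A)\big\}.
\end{equation}
By \eqref{eq:xi}, $\Pn(k\hat\xi)$ is the average of $kH_{\hat\eta}$ over all $n^2$ pairs. It differs from the off-diagonal average $\Un(kH_{\hat\eta})$ by at most $C\,\Pn W/n=O_p(1/n)$. With $f_\eta=k(H_\eta-H_{\bar\eta})$,
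\[
\Un(kH_{\hat\eta})-\Pn(k\bar\xi)
=\underbrace{\Un\{k(H_{\bar\eta}-\bar\xi)\}}_{R_1}
+\underbrace{P^2f_{\hat\eta}}_{R_2}
+\underbrace{(\Un-P^2)f_{\hat\eta}}_{R_3}.
\]

\emph{The term $R_1$.} Given $\bZ_i$, the $n-1$ summands with first index $i$ are independent, centered by \eqref{eq:xi}, and bounded by $CW_i$. Hence $\E|R_1|\le C\,\E W/\sqrt{n-1}=o(1/\sqrt{nh})$.

\emph{The term $R_2$.} Lemma 1 and (a) give $\E(H_{\bar\eta}\mid A=t)=\theta(t)$. The bound in Lemma 1 then gives
\[
|R_2|\le2B^2\int|k(t)|\,\|\hat\pi-\pi\|_t\,\|\hat\mu-\mu\|_t\,dt=O_p(r_ns_n).
\]

\emph{The term $R_3$.} Let $\F_\delta=\{\eta\in\F:\|\eta-\bar\eta\|_\infty\le\delta\}$ and $N=\lfloor n/2\rfloor$. As $\lambda$ ranges over the permutations of $\{1,\dots,n\}$, every ordered pair of distinct indices occurs equally often as $(\lambda(i),\lambda(N+i))$. This gives Hoeffding's identity
\[
\Un f=\frac1{n!}\sum_\lambda\frac1N\sum_{i=1}^Nf(\bZ_{\lambda(i)},\bZ_{\lambda(N+i)}).
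\]
For each $\lambda$ the $N$ pairs are independent with law $P^2$. By the triangle inequality and symmetrization,
\begin{equation}\label{eq:sym}
\E\sup_{\eta\in\F_\delta}|(\Un-P^2)f_\eta|
\le\frac2N\,\E\sup_{\eta\in\F_\delta}\Big|\sum_{i=1}^N\zeta_if_\eta(\bZ_i,\bZ_{N+i})\Big|.
\end{equation}
Condition on the data and put $S^2=\sum_{i\le N}W_i^2$. If $S=0$ the last sum vanishes. Otherwise, let $Q$ be the probability measure that puts mass $W_i^2/(2S^2)$ at each of $(\bL_i,A_i)$ and $(\bL_{N+i},A_i)$, for $i\le N$.\footnote{Absorbing weights into $Q$ is the standard way to exploit uniform entropy. It also underlies Lemma 2.11.6 of van der Vaart and Wellner (1996), which KMMS use.} By \eqref{eq:lip}, the map
\[
\eta\mapsto\{f_\eta(\bZ_i,\bZ_{N+i})\}_{i\le N}
\]
is Lipschitz from $L_2(Q)$ to $\R^N$ with constant $CS$, and it sends $\bar\eta$ to $0$. The image $T$ of $\F_\delta$ thus satisfies $\mathcal M(CSx,T)\le\mathcal M\{x,\F_\delta,L_2(Q)\}$, and the right side equals $1$ for $x\ge2\delta$. Dudley's inequality bounds the conditional expectation of the supremum on the right of \eqref{eq:sym} by $CSJ(2\delta)$.

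Since $\E S\le(N\,\E W^2)^{1/2}\le C\sqrt{N/h}$, the right side of \eqref{eq:sym} is at most $CJ(2\delta)/\sqrt{nh}$. By Markov's inequality, for every $x>0$,
\[
P(\sqrt{nh}\,|R_3|>x)\le P(\hat\eta\notin\F_\delta)+CJ(2\delta)/x .
\]
Letting $n\to\infty$ and then $\delta\to0$ shows that $R_3=o_p(1/\sqrt{nh})$.
\end{proof}

\section{Proof of Theorem 2}

What remains is the usual local linear calculation (see Fan and Gijbels, 1996), which we give in full. Let $\bk=h^{-1}K(U)\bg$, $\hat D=\Pn(\bk\bg^\T)$, $D=\E\hat D$ and $\nu=\int u^2K(u)\,du$. Substituting $t=a+hu$ shows that $D\to\varpi(a)\,\mathrm{diag}(1,\nu)$, which is invertible by positivity. The entries of $\hat D$ have variance $O\{1/(nh)\}$, so $\hat D$ has the same limit in probability.

Define $\beta_h=D^{-1}\E\{\bk\,\theta(A)\}$ and $b_h(a)=\beta_{h,1}-\theta(a)$. With $\gamma=(\theta(a),h\theta'(a))^\T$, Taylor's theorem gives $\theta(A)-\bg^\T\gamma=\frac12h^2\theta''(a)U^2+o(h^2)$ uniformly on $|U|\le1$. Therefore
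\[
\beta_h-\gamma=D^{-1}\E[\bk\{\theta(A)-\bg^\T\gamma\}]=\tfrac12h^2\theta''(a)(\nu,0)^\T+o(h^2).
\]
So $b_h(a)$ has the form stated in Theorem 3, and $\theta(A)-\bg^\T\beta_h=O(h^2)$ uniformly on $|U|\le1$.

Put $e=\bar\xi-\theta(A)$. For $A$ near $a$ we have $|e|\le C(1+|Y|)$, and $\E(e\mid A)=0$ by Lemma 1. The normal equations read
\[
\hat D(\hat\beta-\beta_h)=\Pn(\bk e)+\Pn[\bk\{\theta(A)-\bg^\T\beta_h\}]+\Pn\{\bk(\hat\xi-\bar\xi)\}.
\]
The first two terms on the right have mean zero, with variances $O\{1/(nh)\}$ and $O\{h^4/(nh)\}$. Lemma 2 applies to each coordinate of the third. Multiplying by $(1,0)\hat D^{-1}=(1/\varpi(a),0)+o_p(1)$ gives
\begin{equation}\label{eq:exp}
\hat\theta_h(a)-\theta(a)-b_h(a)=\frac{\Pn\{K(U)e\}}{h\,\varpi(a)}+O_p(r_ns_n)+o_p(1/\sqrt{nh}).
\end{equation}
The leading term is $O_p(1/\sqrt{nh})$ and $b_h(a)=O(h^2)$, which proves the theorem. \qed

\section{Proof of Theorem 3}

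Let $\sigma^2(t)=\var(\bar\xi\mid A=t)$. By (d) and Scheff\'e's lemma, the conditional law of $\bar\xi$ is continuous at $t=a$. By (M2), $\bar\xi^2$ is uniformly integrable under these laws, so $\sigma^2$ is continuous at $a$. The centered variable $X_n=h^{-1/2}K(U)e$ therefore satisfies
\[
\E X_n^2=\int K(u)^2\sigma^2(a+hu)\varpi(a+hu)\,du\to\sigma^2(a)\varpi(a)\int K(u)^2\,du .
\]
For every $x>0$, (M2) and $nh\to\infty$ give
\[
\E\{X_n^2\,1(|X_n|>x\sqrt n)\}\le C\sup_{|t-a|\le h}\E\{e^2\,1(C|e|>x\sqrt{nh})\mid A=t\}\to0 .
\]
By (f), $\sqrt{nh}$ times the right side of \eqref{eq:exp} is $\sqrt n\,\Pn X_n/\varpi(a)+o_p(1)$. Lindeberg's central limit theorem now gives the stated limit.

Finally, given $A=a$, the variable $\bar\xi-\bar m(a)=\{Y-\bar\mu(\bL,a)\}\bar\varpi(a)/\bar\pi(a\mid\bL)$ has mean $\theta(a)-\bar m(a)$ by Lemma 1. By Bayes' formula, its second moment is the expectation in \eqref{eq:var}. This proves \eqref{eq:var}. \qed

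\section{Two examples}

These examples support remarks in the main text and play no part in the proofs. In both, $L$ and $A$ are independent and uniform on $[0,1]$, with $a=1/2$, $h=n^{-1/5}$ and $\hat\pi=\pi=1$, so that we may take $r_n=0$.

\medskip\noindent
\emph{A moment condition is needed.} Let $Y=G+|A-a|^{1/3}V$, where $G$ is standard normal, $V$ is symmetric stable of index $3/2$, and $L,A,G,V$ are independent. Take $\hat\mu=\mu=0$. Conditions (a)--(f) hold, $nh^3\to\infty$, $\theta=0$ and $\sigma^2(a)=1$. Here $\hat\theta_h(a)=\sum_iw_iY_i$, with $w_i=(nh)^{-1}K(U_i)\{1+o_p(1)\}$ uniformly in $i$. The Gaussian part of this sum is $O_p(n^{-2/5})$. Given the doses, the other part is stable with scale proportional to $(\sum_i|w_i|^{3/2}|A_i-a|^{1/2})^{2/3}$. By Chebyshev's inequality this scale has exact order $n^{-1/3}$ in probability, so the conclusions of Theorems 2 and 3 both fail.

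\medskip\noindent
\emph{The pseudo-outcomes need not converge uniformly.} Let $Y$ be uniform on $[-1,1]$ and independent of $(L,A)$. Let $\hat\mu(l,t)=\bar\mu(l,t)$ be the binary digit of $l$ in position $\lceil1/|t-a|\rceil$, or in position $1$ if $t=a$. Both nuisance classes are singletons, and the law of $\bar\xi$ given $A=t$ does not depend on $t$. All hypotheses of Theorems 2 and 3 therefore hold. At dose $t$ we have $\hat\xi-\bar\xi=\Pn\{\bar\mu(L,t)\}-1/2$. Almost surely there are infinitely many positions in which $L_1,\dots,L_n$ all have digit $1$, so $\sup|\hat\xi-\bar\xi|=1/2$ for every $n$. Lemma 2 still applies, because it only concerns averages over doses.

\end{document}
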